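# A Lower Bound on the Time Step of Sampled Neural Energy Descent for the Poisson Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Energy Descent (NED) solves an elliptic equation by following a heat flow in the parameters of a network, computing each step by least squares on a fresh random batch. We show that making the time step too small destabilizes this algorithm. The setting is the Poisson equation on a cube, with uniform samples, the unregularized pseudoinverse, and a ReLU$^k$ network ($k\ge3$) that has the boundary condition built in and represents the solution exactly. We assume that some nonzero tangent function vanishes on an open set, as happens when a contributing unit switches off, and that there are at least as many samples as parameters. Then, for every explicit Runge–Kutta method and every sufficiently small step $\eta$, each nonzero linearized error almost surely grows at least like $\exp(ct/\sqrt\eta)$ in the time $t$. For almost every such network, the nonlinear iteration is also unstable. We determine within a factor of two the batch size needed for linear stability as $\eta\to0$. For a wide random shallow network with $m$ units in dimension $d$, it is with high probability at least of order $m^d\log(1/\eta)$.

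## 1 Introduction

Neural networks offer a mesh-free way to discretize partial differential equations (PDEs) in many variables. One family of solvers lets the network parameters evolve in time and finds their velocity by fitting the PDE at sample points [2, 6]. Hao, Wang, Xu and Yang [13] turned this idea into a training method, Neural Energy Descent (NED). For an elliptic problem, their Algorithm 2 draws a new random batch, solves a least-squares problem, and takes a step of the associated heat flow. Their PDE experiments use ReLU$^3$ networks with built-in boundary conditions, and Euler or second-order Runge–Kutta steps. They justify the method by the energy decay of the flow and by approximation theorems, and leave convergence and the effect of sampling open.

Several difficulties with such schemes are known. The least-squares problems are ill-conditioned [8]. The error and stability analysis in [17] identifies a collapse of the tangent space, and explicit steps can amplify high-frequency fitting errors [15]. In regression, nearly singular random Gram matrices are well understood [4, 16], and they can be avoided by conditioning the sample [12].

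The closest result that we know is due to Goldshlager, Hu and Lin [11]. They show that nearly singular batches can make the bias and variance of block Kaczmarz iterations arbitrarily large. That failure needs an inconsistent system, since on a consistent one no step increases the error. More generally, products of independent matrices $I+\eta A$, with $A$ bounded and stable in the mean, contract for small $\eta$ [7]. One might therefore expect NED to be stable when the solution is exactly representable and the step is small.

We prove the opposite for the Poisson equation and ReLU$^k$ networks, $k\geq 3$, in the setting of Section 2. Let $p$ be the smallest volume of the support of a nonzero tangent function, and suppose that $p<1$.

- For every batch size $N$ that is at least the number of parameters, and every sufficiently small step $\eta$, each nonzero linearized error grows at a rate of at least $c\sqrt\eta$ per step (Theorem 3.2). For almost every such network, the nonlinear iteration is unstable too (Theorem 3.3).
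- As $\eta\to0$, the batch size needed for linear stability lies between $\frac12$ and $1$ times $\log(1/\eta)/|\log(1-p)|$ (Theorem 3.4). Neither constant can be improved over the whole class of networks.

The assumption $p<1$ is necessary for instability at large batch sizes (Theorem 3.5). To our knowledge, no such lower restriction on the step was known for NED or the related schemes.

The cause is the edge of a support. At distance $z$ from it, a tangent function $\phi$ satisfies $\Delta\phi/\phi\asymp z^{-2}$, with a positive sign. A batch that meets the support in one such point has a large positive eigenvalue, so the eigenvalues have a tail of order at least $t^{-1/2}$. The main difficulty is to show that the other nearly singular batches, which we cannot classify for a deep network, do not compensate. We do this with the integral identity behind the classical $\cos\pi\rho$ theorem (see [14]), whose critical exponent is also $1/2$.

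Section 2 describes the scheme. Section 3 states the main theorems, Section 4 gives examples, and Section 5 concludes. The main proofs are in the appendix.

## 2 The NED Scheme

### 2.1 NED for the Poisson Equation

Let $\Omega=(0,1)^d$ and consider $-\Delta u=f$ with Dirichlet data. As in [13], the trial function is
$$U(x;\theta)=\rho(x)\Phi(x;\theta)+\ell(x),\qquad \rho(x)=\prod_{i=1}^d x_i(1-x_i),$$
where $\ell\in C^2(\overline\Omega)$ carries the boundary data. Here $\Phi$ is a feedforward network of any width and depth, possibly with skip connections. Its activation is $\sigma(z)=\max\{z,0\}^k$ for an integer $k\ge3$. The vector $\theta\in\mathbb R^W$ lists the trained weights and biases; any others are frozen.

For a batch $X=(x_1,\dots,x_N)\in\Omega^N$, let $J_X(\theta)=\nabla_\theta U(X;\theta)\in\mathbb R^{N\times W}$ and
$$G(\theta,X)=J_X(\theta)^+\big(\Delta U(X;\theta)+f(X)\big),$$
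where $^+$ denotes the Moore–Penrose inverse. Let $X_1,X_2,\dots$ be independent and uniform in $\Omega^N$. The NED iteration is
$$\theta_n=F(\theta_{n-1},X_n),\tag{1}$$
where $F(\cdot,X)$ is one step of length $\eta$ of a consistent explicit Runge–Kutta method for $\dot\theta=G(\theta,X)$. The stability polynomial $P$ of the method satisfies $P(0)=P'(0)=1$. The Euler method, $P(z)=1+z$, gives Algorithm 2 of [13], whose boundary rows vanish for this trial function.

### 2.2 The Error Equation

We assume throughout that the solution is $u^*=U(\cdot;\theta^*)$ for some $\theta^*$. Then $\theta^*$ is a fixed point of (1) for every batch. Put $\mathcal J(\theta)\xi=\nabla_\theta U(\cdot;\theta)\cdot\xi$, and assume that the tangent space
$$V=\mathcal J(\theta^*)\mathbb R^W$$
is nonzero. The symbol $\|\cdot\|$ denotes the $L^2(\Omega)$ norm and the induced operator norm. Identifying $V$ with $(\ker\mathcal J(\theta^*))^\perp$ gives it a second inner product, which we call the *parameter inner product*.

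For $v\in V$, let $A_Xv$ be the element of least parameter norm among the minimizers of $\sum_i|w(x_i)-\Delta v(x_i)|^2$ over $w\in V$. The linearized error equation of (1) is
$$e_n=M_{X_n}e_{n-1},\qquad M_X=P(\eta A_X).\tag{2}$$
We write $\gamma(\eta,N)=\lim_n n^{-1}\mathbb E\log\|M_{X_n}\cdots M_{X_1}\|$ for its top Lyapunov exponent.

With exact integrals, $A_X$ becomes $\bar A=\Pi\Delta$, where $\Pi$ is the $L^2$ projection onto $V$. This operator is self-adjoint, and
$$(\bar Av,v)_{L^2}=-\|\nabla v\|^2\le-d\pi^2\|v\|^2.\tag{3}$$
Thus the flow that (2) is meant to approximate is a contraction.

### 2.3 Comparison with Stochastic Gradient Descent

Stochastic gradient descent on the squared residual has the linearization $I-\frac{2\eta}N(\Delta J_X)^{T}\Delta J_X$. For small $\eta$, this symmetric matrix has its spectrum in $[0,1]$, uniformly in $X$ and $N$. Euler NED for supervised learning has the linearization $I-\eta J_X^+J_X$, which has the same property. Neither method has the instability proved below.

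## 3 Stability Theory for NED

The elements of $V$ are $C^1$ and vanish on $\partial\Omega$. The zero set of a suitable nonzero polynomial cuts $\Omega$ into finitely many open connected sets, called *cells*, on each of which every $v\in V$ is a polynomial. In particular, $V\subset W^{2,\infty}(\Omega)$.

**Definition 3.1.** Let
$$p=\min_{0\ne v\in V}\big|\{x\in\Omega: v(x)\neq0\}\big|\in(0,1].$$
If $p<1$, let $b=-\log(1-p)$, and let $r$ be the largest value of $\dim V|_{\mathcal C}$ over the cells $\mathcal C$ on which some nonzero element of $V$ vanishes.

The derivative of $U$ with respect to the trained bias of a unit vanishes wherever that unit is inactive. So $p<1$ as soon as one unit is inactive on an open set and this derivative is not identically zero. We always have $r<W$. With one hidden layer, $r\le\binom{d+k}k$ at every width, so the theorems also cover overparametrized networks.

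**Theorem 3.2.** *Let $p<1$ and $N>r$. There are $c,\eta_0>0$ such that, for every $\eta\in(0,\eta_0)$ and every nonzero $e_0\in V$, the solution of (2) satisfies*
$$\lim_{n\to\infty}\frac1n\log\|e_n\|\ge c\sqrt\eta\qquad\text{almost surely.}$$
*Moreover, if the steps have deterministic lengths $\eta_1,\dots,\eta_n\in(0,\eta_0)$, then $\mathbb E\log\|M_{X_n}\cdots M_{X_1}\|\ge c\sum_i\sqrt{\eta_i}$.*

The constants depend on the network, $\theta^*$, $N$ and $P$. In the time variable $t=n\eta$, the growth rate is at least $c/\sqrt\eta$, which diverges as the step is refined.

The next theorem concerns (1) itself. Write $D(\theta)=\|U(\cdot;\theta)-u^*\|$.

**Theorem 3.3.** *The following holds for Lebesgue-almost every $\theta^*\in\mathbb R^W$, with $f=-\Delta U(\cdot;\theta^*)$. Let $p<1$ and $N>r$. For every sufficiently small $\eta>0$, there are $\delta>0$ and an open neighborhood $\mathcal N$ of $\theta^*$ with the following properties.*

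*(i) From every $\theta_0\in\mathcal N$ with $D(\theta_0)>0$, the iteration reaches $D(\theta_n)\ge\delta$ with probability at least $1/2$.*

*(ii) Suppose that $\theta_0$ has a density and is independent of the batches. Then, almost surely, either $\theta_n\in\mathcal N$ only finitely often, or $D(\theta_n)\ge\delta$ infinitely often. In particular, convergence to an exact solution in $\mathcal N$ has probability zero.*

We now let the batch grow as the step shrinks. Fix $T>0$ and consider the largest amplification up to time $T$,
$$\Lambda=\max_{0\le i\le n\le T/\eta}\|M_{X_n}\cdots M_{X_{i+1}}\|\ge1 .$$
Boundedness of $\Lambda$ is stability in the sense of Lax and Richtmyer.

**Theorem 3.4.** *Let $p<1$, and let $\eta\to0$ with $N=N(\eta)>r$.*

*(i) If $\limsup bN/\log(1/\eta)<\frac12$, then $\mathbb P(\Lambda\ge\eta^{-a})\to1$ for some $a>0$.*

*(ii) If $\liminf bN/\log(1/\eta)>1$, then $\Lambda\to1$ in probability and $\gamma(\eta,N)\le-(d\pi^2-o(1))\eta$.*

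Thus a large fixed batch has a window of stable steps whose lower end is positive and at most exponentially small in $N$. Without a locally vanishing tangent function, the window extends down to zero.

**Theorem 3.5.** *Suppose that $p=1$, or that $\sigma$ is replaced by a real-analytic activation such as $\tanh$. There are $N_0$ and $\eta_*>0$ such that $\gamma(\eta,N)\le-d\pi^2\eta/2$ for all $N\ge N_0$ and $0<\eta\le\eta_*$.*

## 4 Examples

### 4.1 One-Dimensional Examples

Let $d=1$ and $\Phi=a_1\sigma(x-\frac12)+a_0$. In both cases below, $p=\frac12$.

**Proposition 4.1.** *(i) If only $a_1$ is trained, then $\gamma(\eta,N)\le CN\sqrt\eta$. Moreover, the conclusions of Theorem 3.4(ii) hold whenever $\liminf bN/\log(1/\eta)>\frac12$.*

*(ii) If $a_0$ and $a_1$ are trained by the Euler method, then the conclusion of Theorem 3.4(i) holds whenever $N\ge2$ and $\limsup bN/\log(1/\eta)<1-\frac1k$.*

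Hence the order $\sqrt\eta$ in Theorem 3.2 and the constant $\frac12$ in Theorem 3.4 are attained. The constant $1$ cannot be replaced by a smaller one that is independent of $k$.

### 4.2 A Multi-Dimensional Example

The next network has at most $m(d+2)+1$ parameters, but the batch that it needs grows like $m^d$.

**Corollary 4.2.** *Let $\Phi=a_0+\sum_{j=1}^m a_j\sigma(w_j\cdot x+s_j)$, with the $a_j$ among the trained parameters. Suppose that in $\theta^*$ the pairs $(w_j,s_j)$ are independent and either all standard Gaussian or all uniform on one centered cube. For every $\epsilon>0$ there is $c=c(d,\epsilon)>0$ such that, for all large $m$, the following holds with probability at least $1-\epsilon$ over $\theta^*$. If*
$$\binom{d+k}{k}<N(\eta)\le c\,m^d\log(1/\eta),$$
*then $\Lambda\to\infty$ in probability as $\eta\to0$.*

*Proof.* Active sets do not change under positive scaling, so we may assume that the density is bounded below on $[-1,1]^{d+1}$. A unit with $w_j\in[-1,-\frac12]^d$ and $0<s_j<C/m$ is active on a nonempty open subset of $(0,2C/m)^d$, and nowhere else in $\Omega$. For large $C=C(d,\epsilon)$, such a unit exists with probability at least $1-\epsilon$. Its tangent function $\rho\,\sigma(w_j\cdot x+s_j)$ gives $b\le2p\le2(2C/m)^d$ for large $m$. Theorem 3.4(i) now applies. ∎

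## 5 Conclusion

For the Poisson equation and ReLU$^k$ networks with $p<1$, sampled NED does not inherit the stability of its flow. At any fixed batch size $N>r$, an exact solution is linearly unstable for all sufficiently small steps. A batch of order $\log(1/\eta)/|\log(1-p)|$ is necessary and sufficient for bounded amplification.

Our proof of Theorem 3.2 gives no explicit value of $\eta_0$, and we do not know whether $\gamma>0$ throughout the range of Theorem 3.4(i). The results concern the exact pseudoinverse, so they do not cover truncated or regularized solvers. They are asymptotic and do not contradict the finite runs reported in [13].

## Appendix A. Notations and Basic Lemmas

Let $q=\dim V$. The positive constants $c,C,\beta$ may change from line to line. Orthogonality in $V$ refers to the parameter inner product. A subspace $E\subset V$ is *invariant* if $A_XE\subset E$ almost surely. We use three known results.

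- **(R)** The Remez inequality [1]. A nonzero polynomial $Q$ on a unit cube satisfies $|\{|Q|\le s\|Q\|_\infty\}|\le Cs^\beta$, where $C$ and $\beta\le1$ depend only on the degree and the dimension.
- **(CM)** If $h(\eta,X)>0$ is semialgebraic and $\log h(\eta,\cdot)$ is integrable for each small $\eta>0$, then $g(\eta)=\int\log h(\eta,X)\,dX$ is a finite sum of products of globally subanalytic functions and their logarithms [3, Theorem 1.3]. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [5]. In particular, $g(\eta)/\sqrt\eta$ has a limit in $[-\infty,\infty]$ as $\eta\downarrow0$.
- **(FK)** Let $M_1,M_2,\dots$ be i.i.d. in $GL(V)$, with $\log\|M_1^{\pm1}\|$ integrable. For each $v\ne0$, the sequence $n^{-1}\log\|M_n\cdots M_1v\|$ converges almost surely to a constant. These constants take finitely many values. The vectors with the least value, together with $0$, form a subspace that $M_1$ preserves almost surely [10].

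**Lemma A.1.** *(i) We have $\mathbb P(\|A_X\|>t)\le CN^{q+1}t^{-\beta}$, with $C,\beta$ independent of $N$.*

*(ii) Fix $N$. For all small $\eta>0$, the operator $M_X$ is almost surely invertible and $\log\|M_X^{\pm1}\|$ is integrable. Moreover, every subspace that $M_X$ preserves almost surely is invariant.*

*Proof.* (i) In an orthonormal basis $(v_j)$, we have $A_X=B^+B'$, where $B=(v_j(x_i))$ and $B'=(\Delta v_j(x_i))$ have bounded entries. If $B\ne0$ and $\mu$ is a nonzero minor of $B$ of maximal size, then $\|B^+\|\le C/|\mu|$. Hence $\|A_X\|\le C\sqrt N/|\mu|$. This minor is one of finitely many nonzero polynomials, evaluated at no more than $q$ of the points. Apply (R) and a union bound.

(ii) Call $(\eta,X)$ exceptional if $P(\eta\lambda)P'(\eta\lambda)=0$ for an eigenvalue $\lambda$ of $A_X$, or if $P(\eta\lambda)=P(\eta\lambda')$ for two distinct eigenvalues. Since $P(0)=P'(0)=1$, each $X$ has finitely many exceptional $\eta$. The exceptional set is semialgebraic. So the set of $\eta$ that are exceptional with positive probability is semialgebraic and null, hence finite.

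For all other $\eta$, almost surely $M_X$ is invertible and $A_X$ is a polynomial in $M_X$, by Hermite interpolation. Finally, a semialgebraic function on the cube satisfies a nontrivial polynomial equation, so it is bounded by $C/|Q|$ for some polynomial $Q\ne0$. Applying this and (R) to $\|M_X^{\pm1}\|$ gives integrability. ∎

## Appendix B. Stability Analysis of Sampled NED

### B.1 Preliminaries for Nearly Singular Batches

**Lemma B.1.** *Let $\phi=(\phi_1,\dots,\phi_j)\in V^j$ vanish on some cell, but not identically. Put $\lambda_\phi=\phi\cdot\Delta\phi/|\phi|^2$ where $\phi\ne0$, and $\lambda_\phi=0$ elsewhere. Then $|\{\lambda_\phi>t\}|\ge ct^{-1/2}$ for $t\ge1$.*

*Proof.* Outside a closed semialgebraic set of codimension at least two, the cell boundaries in $\Omega$ are analytic hypersurfaces. Removing that set leaves $\Omega$ connected. So some hypersurface patch $\Gamma$ has $\phi=0$ on one side and a nonzero polynomial vector $\phi$ on the other. For $d=1$, the patch is a point.

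Let $z$ be the signed distance to $\Gamma$, positive on the second side. After shrinking $\Gamma$, we have $\phi=z^a\psi$ on that side, with $\psi$ analytic and bounded away from zero. Since $\phi\in C^1$, we have $a\ge2$. Thus $\lambda_\phi=a(a-1)z^{-2}+O(z^{-1})$, which exceeds $t$ on a strip $0<z<ct^{-1/2}$. ∎

For a union $Z$ of cells, let $V_Z=\{v\in V:v=0\text{ on }Z\}$. Call $X'\in Z^{N-1}$ *determining* if every $v\in V$ that vanishes on $X'$ lies in $V_Z$. Let $K_x\in V_Z$ represent evaluation at $x$ on $V_Z$. Thus $K_x=\sum_i\phi_i(x)\phi_i$ for an orthonormal basis $\phi$ of $V_Z$. For $N=1$, set $A_{X'}=0$.

**Lemma B.2.** *If $X'$ is determining and $x$ is a point of a cell with $K_x\ne0$, then*
$$A_{(X',x)}v=A_{X'}v+\frac{\Delta v(x)-(A_{X'}v)(x)}{K_x(x)}K_x,\qquad A_{X'}v\perp V_Z.\tag{4}$$
*In particular, $K_x$ is an eigenvector of $A_{(X',x)}$ with eigenvalue $\lambda_\phi(x)$.*

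*Proof.* The least-squares fits on $X'$ form the set $A_{X'}v+V_Z$, and $A_{X'}v\perp V_Z$. An element of $V_Z$ can match any value at $x$ without changing the values on $X'$. The shortest such element is a multiple of $K_x$, which gives (4). If $v\in V_Z$, then $\Delta v=0$ on $X'$ and so $A_{X'}v=0$. Take $v=K_x$. ∎

These eigenvalues occur inside every invariant subspace.

**Lemma B.3.** *Let $p<1$ and $N>r$, and let $E\ne0$ be invariant. For $t\ge1$, the restriction $A_X|_E$ has a real eigenvalue greater than $t$ with probability at least $ct^{-1/2}$, where $c=c(E,N)$.*

*Proof.* **Step 1 (Some nonzero element of $E$ vanishes on a cell).** Suppose not. Choose a cell $\mathcal C_0$ that maximizes $\dim V_{\mathcal C_0}$. Let $Z$ be the union of the cells on which all of $V_{\mathcal C_0}$ vanishes, and let $S\neq\emptyset$ be the union of the others.

By maximality, $V_{\mathcal C}=V_Z$ for each cell $\mathcal C\subset Z$. So every $v\notin V_Z$ is nonzero almost everywhere in $Z$. Since $\operatorname{codim}V_Z\le r\le N-1$, adding points one at a time shows that almost every $X'\in Z^{N-1}$ is determining. Also $K_x\ne0$ almost everywhere in $S$. By assumption $E\cap V_Z=0$, which forces $N\ge2$.

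Fix $v\in E$ and a typical $X'$. For almost every $x\in S$, the vectors $A_{(X',x)}v$ lie in $E$, and by (4) they differ by elements of $V_Z$. Hence they equal a single $w\in E$. By (4) again, $w=\Delta v$ almost everywhere in $S$. Restriction to $S$ is injective on $E$, so $w=:Lv$ is independent of $X'$ and linear in $v$.

The map $L:E\to E$ is nilpotent, because $\Delta$ lowers the degree of a polynomial. Choose $v\ne0$ with $Lv=0$. Then $\Delta v=0$ on $S$, and the orthogonality in (4) gives $A_{X'}v=0$ for almost every $X'$. Testing the normal equations with $v$ yields $\sum_{x_i\in X'}v(x_i)\Delta v(x_i)=0$. Integrating over $X'$ gives $\int_Zv\Delta v=0$. Thus $\int_\Omega v\Delta v=0$, contrary to (3).

**Step 2 (The eigenvalue).** Now let $Z$ be a single cell with $E_0=E\cap V_Z\ne0$. Since $N>r$, almost every $X'\in Z^{N-1}$ is determining. Let $\phi$ be an orthonormal basis of $E_0$, and suppose that $\lambda_\phi(x)>t$.

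Then $K_x\ne0$, and $\Delta\phi_i(x)\ne0$ for some $i$. By (4), $A_{(X',x)}\phi_i$ is a nonzero multiple of $K_x$. Invariance gives $K_x\in E_0$ for almost every such $x$. Consequently $K_x=\sum_i\phi_i(x)\phi_i$, and it is an eigenvector in $E$ with eigenvalue $\lambda_\phi(x)$. By Lemma B.1, these batches have probability at least $c|Z|^{N-1}t^{-1/2}$. ∎

The next lemma shows that the remaining batches cannot compensate.

**Lemma B.4.** *Under the assumptions of Lemma B.3, the function $g_E(\eta)=\mathbb E\log|\det(M_X|_E)|$ satisfies $g_E(\eta)\ge c\sqrt\eta$ for all small $\eta>0$.*

*Proof.* Write $P(z)=\prod_j(1+\omega_jz)$. Since $\sum_j\omega_j=1$, we may assume that $\operatorname{Re}\omega_1>0$. Let $\mu$ run over the products $\omega_j\lambda$, where $\lambda$ runs over the eigenvalues of $A_X|_E$ with multiplicity. Then $g_E$ extends to
$$g(\zeta)=\mathbb E\sum_\mu\log|1+\zeta\mu|,\qquad\zeta\in\mathbb C.$$
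By Lemma A.1(i), this function is subharmonic, with $g(0)=0$ and $g(\zeta)\le C\log(2+|\zeta|)$.

By Lemma A.1(ii) and (CM), the ratio $g(\eta)/\sqrt\eta$ has a limit as $\eta\downarrow0$. (In applying (CM), replace the determinant by $1$ on the null set where it vanishes.) Suppose that this limit is not positive. Then
$$\max\{g(\eta),0\}=o(\sqrt\eta)\qquad(\eta\downarrow0).\tag{5}$$

**Step 1 (Moments of order below $1/2$).** Fix $0<\alpha<\frac12$. By (5) and the growth bound, $g(\eta)\le C_\alpha\eta^\alpha$ on $[0,\infty)$. The function
$$H(\zeta)=C_\alpha\operatorname{Re}\big[(-\zeta)^\alpha\big]/\cos\pi\alpha$$
is continuous on $\mathbb C$ and harmonic off this ray. It equals $C_\alpha\eta^\alpha$ on the ray and is at least $C_\alpha|\zeta|^\alpha$ everywhere. Since $g-H\to-\infty$ at infinity, the maximum principle gives $g\le H$.

Averaging over $|\zeta|=s$ gives $\mathbb E\sum_\mu\log^+(s|\mu|)\le Cs^\alpha$. Hence $\mathbb E\,\#\{\mu:|\mu|>t\}\le Ct^{-\alpha}$. As $\alpha$ was arbitrary, $\mathbb E\sum_\mu|\mu|^\alpha<\infty$ for all $0<\alpha<\frac12$.

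**Step 2 (Positivity).** For $|\arg\mu|\le\pi$, we have the classical identity
$$\int_0^\infty\frac{\log|1+\eta\mu|}{\eta^{1+\alpha}}\,d\eta=\frac{\pi}{\alpha\sin\pi\alpha}\,|\mu|^\alpha\cos(\alpha\arg\mu).$$
The integral of the absolute value is at most $C_\alpha|\mu|^\alpha$. So Step 1 allows us to sum over $\mu$ and take expectations.

Because $\alpha<\frac12$, every term on the right is nonnegative. Keep only the term $\mu=\omega_1\lambda$, where $\lambda$ is the largest positive eigenvalue, if there is one. Its cosine is at least $\cos(\pi/4)$. For $\frac14\le\alpha<\frac12$, Lemma B.3 gives
$$\int_0^\infty\frac{g(\eta)}{\eta^{1+\alpha}}\,d\eta\ge c\int_1^\infty t^{\alpha-3/2}\,dt=\frac c{1/2-\alpha}.$$
By (5) and the growth bound, the left side is at most $o\big((\frac12-\alpha)^{-1}\big)$ as $\alpha\uparrow\frac12$. This is a contradiction. ∎

### B.2 Proofs of the Main Theorems

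**Proof of Theorem 3.2.** The invariant subspaces are the submodules of $V$ over the algebra generated by the support of the law of $A_X$. By the Jordan–Hölder theorem, the minimal nonzero ones fall into finitely many isomorphism classes. Isomorphic submodules have the same function $g_E$. So Lemma B.4 holds for all minimal $E$ with a common constant and a common range $0<\eta<\eta_0$.

Decrease $\eta_0$ so that Lemma A.1(ii) applies. Let $\gamma_-$ be the least growth rate in (FK). The corresponding subspace is invariant, so it contains a minimal nonzero invariant subspace $E$. Every vector in a basis of $E$ grows at the rate $\gamma_-$. Hadamard's inequality and the law of large numbers give
$$\gamma_-\dim E\ge g_E(\eta)\ge c\sqrt\eta .$$
This proves the first assertion. The second follows from $\|M\|^q\ge|\det M|$ and Lemma B.4 with $E=V$. ∎

**Proof of Theorem 3.3.** Constants in this proof may depend on $N$ and $\eta$. Let $\mathcal S=\{D=0\}$.

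**Step 1 (Generic parameters).** An activation pattern replaces each $\sigma(z)$ in the network by $z^k$ or by $0$. It makes all pre-activations polynomial in $(x,\theta)$. An $N$-tuple $\pi$ of patterns likewise gives a polynomial matrix $J^\pi(\theta,X)$ in place of $J_X(\theta)$. Let $Q(\theta,X)$ be the product of all these pre-activations at $x_1,\dots,x_N$ and all minors of the matrices $J^\pi$, omitting factors that vanish identically.

On a connected subset of $\{Q\ne0\}$, the actual patterns are constant, by induction over the layers. Each $J^\pi$ has constant rank on $\{Q\ne0\}$. There, $(J^\pi)^+$ is a polynomial matrix divided by the sum of the squared minors of size equal to that rank. On bounded sets, this denominator is at least $cQ^2$.

We require that $Q(\theta^*,X_0)\ne0$ for some $X_0\in\Omega^N$, and that $\operatorname{rank}\mathcal J(\theta)$ be constant near $\theta^*$. This rank is a semialgebraic function of $\theta$, so almost every $\theta^*$ meets both requirements for all $N$.

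The map $\theta\mapsto U(\cdot;\theta)\in L^2$ is $C^2$, and its composition with $\Pi$ is a submersion near $\theta^*$. By constancy of the rank, $U$ is constant on the local fibers of this submersion. Hence, near $\theta^*$, the set $\mathcal S$ is null and
$$\operatorname{dist}(\theta,\mathcal S)\le CD(\theta).\tag{6}$$

**Step 2 (Uniform expansion).** Fix a small $\eta$. We claim that there is $j$ with
$$\mathbb E\log\|M_{X_j}\cdots M_{X_1}v\|\ge2\qquad\text{for all unit }v\in V.\tag{7}$$
Otherwise, for each $j$, start the Feller chain $v\mapsto M_Xv/\|M_Xv\|$ at a vector that violates (7), and average the laws of its first $j$ states. A weak limit $\nu$ of these averages is stationary and satisfies $\int\mathbb E\log\|M_Xv\|\,d\nu\le0$.

By stationarity, this integral equals $\int n^{-1}\mathbb E\log\|M_{X_n}\cdots M_{X_1}v\|\,d\nu$ for every $n$. The normalized logarithms are dominated by averages of i.i.d. integrable variables. So Theorem 3.2 shows that the integral is at least $c\sqrt\eta$, a contradiction.

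**Step 3 (A block of $j$ nonlinear steps).** The rational functions $\det P(\eta(J^\pi)^+\Delta J^\pi)$ are nonzero at $(\theta^*,X_0)$ for small $\eta$. Multiply $Q$ by their numerators to obtain a polynomial $\tilde Q$ with $\tilde Q(\theta^*,X_0)\ne0$.

Let $\theta\notin\mathcal S$ be near $\theta^*$. Let $\theta'$ be a nearest point of $\mathcal S$, chosen measurably, and put $y=\theta-\theta'$ and $D=D(\theta)$. The field $G(\cdot,X)$ vanishes at $\theta'$. By Step 1, it is smooth on the ball of radius $c|\tilde Q(\theta',X)|$ about $\theta'$, with its first two derivatives bounded by $C$ times a power of $|\tilde Q(\theta',X)|^{-1}$.

Let $\hat\theta$ be the result of $j$ steps from $\theta$, and let $B$ be the derivative at $\theta'$ of the composition of these steps. For sufficiently large $a$ and $C$, the variable $\kappa=C\prod_{i\le j}|\tilde Q(\theta',X_i)|^{-a}\ge1$ satisfies
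$$\|B^{\pm1}\|\le\kappa,\qquad |\hat\theta-\theta'-By|\le\kappa|y|^2\quad\text{if }|y|\le1/\kappa .$$
By (R), $\mathbb P(\kappa>t)\le Ct^{-\beta}$, uniformly for $\theta'$ near $\theta^*$.

The matrix $B$ is the identity on $\ker\mathcal J(\theta')$. It therefore induces an operator $\bar B$ on the range of $\mathcal J(\theta')$, and constancy of the rank gives $\|\bar B^{\pm1}\|\le C\kappa$. Call the block *good* if $\kappa^4D\le1$. For a good block, (6) and Taylor's formula give
$$D=\|\mathcal J(\theta')y\|+O(D^2),\qquad D(\hat\theta)=\|\bar B\mathcal J(\theta')y\|+O(\kappa^2D^2).$$
Let $v$ be the normalization of $\mathcal J(\theta')y$. Since $\kappa^3D\le D^{1/4}$, we obtain, for small $D$,
$$\frac{D(\hat\theta)}D=\|\bar Bv\|\big(1+O(D^{1/4})\big),\qquad |\hat\theta-\theta|+D(\hat\theta)\le\sqrt D.\tag{8}$$

Put $Y=\log(D(\hat\theta)/D)$ for a good block and $Y=0$ otherwise. Since $|Y|\le\log(C\kappa)$, the tails of $Y$ are uniformly exponential. Every sequence $\theta\to\theta^*$ has a subsequence along which $y/D$ converges. Along it, $Y$ converges almost surely to $\log\|M_{X_j}\cdots M_{X_1}v^*\|$ for some unit $v^*\in V$.

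By (7) and uniform integrability, $\mathbb EY\ge1$ for all $\theta\notin\mathcal S$ in some ball $\mathcal N'$ about $\theta^*$. For a sufficiently small $\epsilon\in(0,\frac12]$, it follows that, uniformly in these $\theta$,
$$\mathbb Ee^{\epsilon Y}\ge1+\epsilon,\qquad \mathbb Ee^{-\epsilon Y}\le1-\epsilon/2,\qquad \mathbb P(\text{block not good})\le CD^\epsilon.\tag{9}$$

**Step 4 (Escape).** We use small powers of $D$ as Lyapunov functions, in the manner of [9]. Let $\mathcal N$ be the open concentric ball with half the radius of $\mathcal N'$. Start in $\mathcal N$ with $0<D(\theta_0)<\delta<1$, and put $D_i=D(\theta_{ij})$. Let $\tau$ be the first $i$ such that $\theta_{ij}\notin\mathcal N'$, or $D_i\ge\delta$, or the $i$th block is not good.

Let $Y_i$ be the value of $Y$ for the $i$th block. The process $D_0\exp(Y_1+\dots+Y_{\min(i,\tau)})$ equals $D_i$ for $i<\tau$, and by (8) it never exceeds $\sqrt\delta$. Summing the expected increments of its powers $\pm\epsilon$ and using (9) gives
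$$\mathbb E\sum_{i<\tau}D_i^\epsilon\le\frac{\delta^{\epsilon/2}}\epsilon,\qquad \mathbb E\sum_{i<\tau}D_i^{-\epsilon}\le\frac{2D_0^{-\epsilon}}\epsilon .$$
The second bound shows that $\tau<\infty$ almost surely. The first, together with (8) and (9), bounds two quantities by $C\delta^{\epsilon/2}$: the probability of stopping at a block that is not good, and the expected distance traveled in good blocks.

Fix $\delta$ small, independently of $\theta_0$. By Markov's inequality, $D_\tau\ge\delta$ with probability at least $\frac12$. This proves (i).

**Step 5 (The solution set is never hit).** Off $\{Q=0\}$, the field $G$ takes the value of one of finitely many rational functions of $(\theta,X)$, all regular on $\{Q\ne0\}$. Select one of them for each Runge–Kutta stage. The stage points and the result of the step then become rational functions of $(\theta,X,\eta)$. They are regular at $(\theta^*,X_0,0)$ and reduce to $\theta$ at $\eta=0$.

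For small $\eta$, the values of $Q$ at the stage points and the $\theta$-Jacobian determinant of the step are therefore nonzero at $(\theta^*,X_0)$. Being rational, they are nonzero almost everywhere. By induction over the stages, $F$ agrees at almost every $(\theta,X)$ with one of these finitely many maps. So, for almost every $X$, preimages of null sets under $F(\cdot,X)$ are null.

If $\theta_0$ has a density, then so does every $\theta_n$, and almost surely no iterate lies in $\mathcal S\cap\mathcal N$. By (i), each visit to $\mathcal N$ then gives conditional probability at least $\frac12$ of reaching $D\ge\delta$ at that time or later. Lévy's zero–one law, applied to the events $\{D(\theta_n)\ge\delta\text{ for some }n\ge n_0\}$, proves (ii). ∎

**Proof of Theorem 3.4.** Constants in this proof are independent of $N$ and $\eta$.

**Part (i).** Choose $v$ attaining $p$, and let $Z$ be the union of the cells where it vanishes. Then $|Z|=e^{-b}$. A uniform $X'\in Z^{N-1}$ is almost surely determining once it has $q$ points in each cell of $Z$. For large $N$, this has probability at least $\frac12$. Lemmas B.1 and B.2 give
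$$\mathbb P(A_X\text{ has a real eigenvalue}>t)\ge ce^{-bN}t^{-1/2},\qquad t\ge1.$$
Lemma B.3 with $E=V$ extends this bound to the finitely many remaining $N>r$.

Take $t=\eta^{-1-2a}$ with $0<a<\frac12-\limsup bN/\log(1/\eta)$. Since $P$ is nonconstant, such an eigenvalue gives $\|M_X\|\ge\eta^{-a}$ for small $\eta$. The expected number of these steps up to time $T$ is at least $ce^{-bN}\eta^{a-1/2}$, which tends to infinity. The steps are independent, so one occurs with probability tending to $1$.

**Part (ii).** Fix $b'<b$ with $\liminf b'N/\log(1/\eta)>1$. Let $\mathcal B$ be the event that $N^{-1}\sum_iv(x_i)^2<\delta$ for some unit $v\in V$. We claim that, for small $\delta>0$,
$$\mathbb P(\mathcal B)\le Ce^{-b'N}.\tag{10}$$

Choose $p'$ with $1-e^{-b'}<p'<p$. For each unit $v$, the function $|v|$ is bounded away from zero on a set of measure greater than $p'$, and so are all nearby elements of $V$ on the same set. By compactness, finitely many such sets and one lower bound serve for all unit $v$. By Chernoff's inequality, for small $s>0$ each of these sets contains fewer than $sN$ sample points with probability at most $e^{-b'N}$. This proves (10).

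Off $\mathcal B$, we have $\|A_X\|\le C$. Hence (3) gives
$$\|M_X\|\le1-d\pi^2\eta+\eta\|A_X-\bar A\|+C\eta^2 .$$
The law of large numbers and bounded convergence give $\mathbb E[1_{\mathcal B^c}\|A_X-\bar A\|]\to0$. On $\mathcal B$, we use (10) and Lemma A.1(i):
$$\mathbb E\big[1_{\mathcal B}\log^+\|M_X\|\big]\le C\int_0^\infty\min\{e^{-b'N},N^{q+1}e^{-cs}\}\,ds\le CNe^{-b'N}=o(\eta).\tag{11}$$
Therefore $\gamma(\eta,N)\le\mathbb E\log\|M_X\|\le-d\pi^2\eta+o(\eta)$. The same estimates give $\mathbb E\log^+\|M_X\|=o(\eta)$, so $\mathbb E\log\Lambda\le(T/\eta)\,o(\eta)\to0$. ∎

**Proof of Theorem 3.5.** This is a small-ball argument, as in [16]. In either case, every nonzero $v\in V$ is nonzero almost everywhere. So, for a basis $(v_j)$, the determinant $\det(v_j(x_i))_{i,j\le q}$ is nonzero almost everywhere. It is piecewise polynomial, or analytic near the closed cube. By (R), or by Weierstrass preparation in the analytic case, $\mathbb P(|\det|<s)\le Cs^\beta$.

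Form $\lfloor N/q\rfloor$ disjoint groups of $q$ sample points. On the event $\mathcal B$ defined above, at least half of the groups have $|\det|\le C\sqrt\delta$. Hence, for every $\delta>0$,
$$\mathbb P(\mathcal B)\le(C\delta^{\beta/2})^{\lfloor N/q\rfloor/2}.$$
Off $\mathcal B$, we have $\|A_X\|\le C/\sqrt\delta$. So each fixed moment of $\|A_X\|$ is bounded uniformly for large $N$, and $\mathbb E\|A_X-\bar A\|\to0$. Finally,
$$\mathbb E\|M_X\|\le1-d\pi^2\eta+\eta\,\mathbb E\|A_X-\bar A\|+C\eta^2,$$
and the theorem follows from $\gamma\le\log\mathbb E\|M_X\|$. ∎

**Proof of Proposition 4.1.** Put $\phi=\rho\,\sigma(x-\frac12)$.

**Part (i).** Here $V=\operatorname{span}\{\phi\}$. The scalar $A_X$ is zero or a weighted mean of the numbers $\lambda_\phi(x_i)$. Hence
$$\log^+|M_X|\le C\sum_i\log\big(1+\eta|\lambda_\phi(x_i)|\big).$$
On $(\frac12,1)$, we have $|\lambda_\phi(x)|\le C\big((x-\frac12)^{-2}+(1-x)^{-1}\big)$. So each term has mean at most $C\sqrt\eta$, which proves the bound on $\gamma$.

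For the second assertion, fix $b'<b$ with $\liminf b'N/\log(1/\eta)>\frac12$. The event $\mathcal B$ implies the same event, with $2\delta$ in place of $\delta$, for the $N-1$ points other than $x_i$. That event is independent of $x_i$ and satisfies (10) for small $\delta$. Thus the bound in (11) improves to $CNe^{-b'N}\sqrt\eta=o(\eta)$. The rest of the proof of Theorem 3.4(ii) is unchanged.

**Part (ii).** Now $\rho,\phi$ form an orthonormal basis of $V$. Take $Z=(0,\frac12)$. Every $X'\in Z^{N-1}$ is determining, and $A_{X'}\rho=s\rho$ with
$$s=-2\sum_{x_i\in X'}\rho(x_i)\Big/\sum_{x_i\in X'}\rho(x_i)^2 .$$
For uniform $X'\in Z^{N-1}$, the event $s<-9$ has positive probability for each $N\ge2$, and $s\to-10$ almost surely as $N\to\infty$. So this probability is bounded below uniformly in $N$.

On that event, $\rho''(x)-s\rho(x)\ge\frac15$ for $x$ in a fixed neighborhood of $\frac12$. By (4), $\|A_{(X',x)}\|\ge c(x-\frac12)^{-k}$ for such $x>\frac12$. Hence $\mathbb P(\|A_X\|>t)\ge ce^{-bN}t^{-1/k}$ for $t\ge1$. Since $M_X=I+\eta A_X$, counting steps as in the proof of Theorem 3.4(i) gives the result. ∎
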